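\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Global convergence of the inspecific Oja rule,\\ and the learning rates at which it fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hebbian updates can leak from one synapse to another. R\u{a}dulescu, Cox and Adams modelled this by inserting an error matrix, with mean $E$, into Oja's rule. They showed that the leading eigenvector of $EC$, where $C$ is the input covariance, is a local attractor of the averaged rule. We make this result global and extend it to the online rule. For symmetric $E$, whenever the eigenvector is a local attractor of the averaged rule, almost every bounded orbit converges to it, up to sign. The online rule converges to it from almost every initial state in a prescribed ball, on every bounded stream that has averages, under an explicit condition on the learning rates. The error matrices may fluctuate, be asymmetric and be dependent in time. For independent samples with a regular input density, and small rates $\gamma(1+t)^{-\alpha}$, the critical exponent is $\alpha=1/2$. Unless all error matrices are multiples of one symmetric matrix, the weights explode with positive probability for $\alpha<1/2$. At a constant rate they explode almost surely, however weak the crosstalk, and the mean lifetime is $\exp\Theta(\gamma^{-2}\log(1/\gamma))$.
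\end{abstract}

\section{Introduction}

A linear neuron that follows Oja's form of Hebb's rule learns the first principal component of its inputs \cite{Oja}. The rule assumes that each update is delivered to the synapse that computed it. Real synapses are closely packed, and the chemical signals for plasticity spread between them. R\u{a}dulescu, Cox and Adams \cite{RCA} therefore passed the Hebbian term through a random error matrix. After averaging over inputs and errors, they found that the neuron has a locally stable state along the leading eigenvector of $EC$.

This does not yet say what the neuron learns. Discrete dynamics can have cycles or chaotic attractors away from a stable state. Moreover, the neuron sees one input and one pattern of errors at a time. Without crosstalk, the passage to averages rests on the fact that the rule keeps the weights bounded \cite{OK,Kar}. We will see that fluctuating crosstalk destroys this property.

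We first show that the averaged rule has no competing attractor, up to and including the critical learning rate (Theorem~\ref{A}). We then prove global convergence of the online rule, with no symmetry or independence assumptions and no added projection step (Theorem~\ref{B}). Finally we show that our condition on the learning rates has the right order, and we identify the forms of crosstalk for which it is needed (Theorem~\ref{C}). The Discussion compares these results with earlier studies. The proofs are in Texts S1--S3.

\section{Overview}

The neuron has $n\ge2$ weights, collected in $w_t\in\mathbb R^n$. On input $x_t$ it produces the output $y_t=x_t^\top w_t$. The \emph{online rule} of \cite{RCA}, here with a learning rate $\gamma_t$ that may depend on time, is
\begin{equation}\label{online}
w_{t+1}=F_t(w_t)=w_t+\gamma_ty_t\,(\cE_tx_t-y_tw_t).
\end{equation}
The matrix $\cE_t$ describes how the update is spread among the connections. Oja's rule is the case $\cE_t=I$.

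Suppose that $\cE_t$ has mean $E$ and is independent of $x_t$, and let $C=\Ex\,x_tx_t^\top$. At a constant rate $\gamma$, the mean of $F_t$ is the \emph{averaged rule}
\begin{equation}\label{avg}
f^E(w)=w+\gamma\,[\,ECw-(w^\top Cw)w\,].
\end{equation}
Let $E$ be symmetric and $C$ positive definite. Then $EC$ has real eigenvalues $\mu_1\ge\dots\ge\mu_n$. Assume that $\mu_1$ is positive and simple, and let $w_*$ be an eigenvector for $\mu_1$ with $w_*^\top Cw_*=\mu_1$. The main theorem of \cite{RCA} states that $w_*$ is a hyperbolic attractor of $f^E$ when $\gamma\mu_1<1$. (For indefinite $E$ a second inequality is needed; see Section 4.1.)

We write $w_t\to\pm w_*$ if $w_t$ converges to $w_*$ or to $-w_*$. The weights \emph{explode} if $|w_t|\to\infty$. Norms are Euclidean and operator norms. ``Almost every'' and ``null'' refer to Lebesgue measure on the initial weights, while ``almost surely'' refers to random inputs and errors.

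\section{Methods}

\subsection{Streams and learning rates}

A \emph{stream} is any sequence $(x_t,\cE_t)_{t\ge0}$ with $|x_t|\le1$ and $\|\cE_t\|\le1$. General bounds $X$ and $L$ reduce to these on replacing $x,\cE,w,\gamma$ by $x/X$, $\cE/L$, $w/\sqrt L$, $\gamma LX^2$. Learning rates are positive and nonincreasing, and
\[
\tau_t=\gamma_0+\dots+\gamma_{t-1}.
\]
Put $Z_t=(\cE_tx_tx_t^\top,\,x_tx_t^\top)$, and measure a pair of matrices by the larger of their norms. We say that the stream \emph{has averages} $Z=(M,C)$ if
\begin{equation}\label{KC}
\delta_t=\sup\Big\{\Big\|\sum_{s=i}^{j-1}\gamma_s(Z_s-Z)\Big\|:\ t\le i\le j,\ \tau_j-\tau_i\le1\Big\}\longrightarrow0 .
\end{equation}
This is the condition of Kushner and Clark \cite{KC}. It holds in the following two cases (Lemma~\ref{cases}).
\begin{itemize}
\item[(i)] The rates are $\gamma/(1+t)$, and $t^{-1}\sum_{s<t}Z_s\to Z$. This includes almost all realizations of a stationary ergodic process, such as an error pattern that changes slowly through synaptic turnover.
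\item[(ii)] The rates are $\gamma(1+t)^{-\alpha}$ with $0<\alpha\le1$, and the pairs $(x_t,\cE_t)$ are i.i.d. Then \eqref{KC} holds almost surely with $Z=\Ex Z_0$.
\end{itemize}
When errors and inputs are independent, $M=EC$. Our only spectral assumption is the following.
\begin{itemize}
\item[\bf(G)] $C$ is positive definite, and $M$ has an algebraically simple eigenvalue $\mu>0$ that exceeds the real parts of all its other eigenvalues.
\end{itemize}
We then define $w_*$, up to sign, by $Mw_*=\mu w_*$ and $w_*^\top Cw_*=\mu$.

\subsection{The error matrix}

To study failure of learning we use a more specific model.
\begin{itemize}
\item[\bf(R)] The stream is i.i.d., and $\cE_t$ is independent of $x_t$. The input has a bounded density, which is bounded below by a positive constant on some ball about the origin. The matrix $E+E^\top$ is positive definite.
\end{itemize}
We call the crosstalk \emph{rigid} if $E$ is symmetric and $\cE_t$ is almost surely a scalar multiple of $E$. The error-free rule is rigid.

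As an example, suppose that each update lands on its own synapse with probability $Q$, and otherwise on another synapse chosen uniformly. Each column of $\cE_t$ is then a coordinate vector (before rescaling). The mean is the ``error-onto-all'' matrix of \cite{RCA}, which is positive definite for $Q>1/n$. This crosstalk is not rigid for any $Q\in(1/n,1)$.

\section{Results}

\subsection{The averaged rule}

\begin{thm}\label{A}
Let $E$ be symmetric, let $C$ be positive definite, and let $\mu_1>\max(\mu_2,0)$. The point $w_*$ attracts a neighbourhood of itself under $f^E$ if and only if
\begin{equation}\label{stab}
\gamma\mu_1\le1\qquad\text{and}\qquad\gamma(\mu_1-\mu_n)<2 .
\end{equation}
When \eqref{stab} holds:
\begin{itemize}
\item[(a)] almost every orbit in $\mathbb R^n$ either converges to $\pm w_*$ or explodes;
\item[(b)] almost every orbit with $w_0^\top Cw_0<2/\gamma+\mu_n$ converges to $\pm w_*$, and this is false with any larger bound.
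\end{itemize}
\end{thm}

If $E$ is positive semidefinite, the first inequality in \eqref{stab} implies the second. In general it does not. Take the nearest-neighbour matrix of \cite{RCA} on a ring of four synapses, with diagonal entries $2/5$ and neighbour entries $3/10$. Take $C=I+9vv^\top$ with $v=\frac12(1,-1,1,-1)^\top$. The eigenvalues of $EC$ are $1,\frac25,\frac25,-2$, so stability requires $\gamma<2/3$.

\subsection{The online rule}

\begin{thm}\label{B}
Let $\gamma_t\to0$ and $\tau_t\to\infty$. Fix any stream that has averages satisfying {\rm(G)}. For almost every $w_0\in\mathbb R^n$, the solution of \eqref{online} satisfies
\[
w_t\to\pm w_*\quad\Longleftrightarrow\quad\liminf_{t\to\infty}\gamma_t|w_t|^2<\tfrac12 .
\]
In particular, $w_t\to\pm w_*$ for almost every $w_0$ such that
\begin{equation}\label{safe}
\sup_t\ \gamma_t\,(|w_0|^2+\tau_t)<\tfrac12 .
\end{equation}
\end{thm}

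Condition \eqref{safe} does not involve the dimension, the spectral gap or the conditioning of $C$. For $\gamma_t=\gamma(1+t)^{-\alpha}$ with $1/2\le\alpha\le1$ we have $\tau_t\le2\gamma\sqrt t$. Hence \eqref{safe} holds as soon as
\begin{equation}\label{safe2}
\gamma|w_0|^2+2\gamma^2<\tfrac12 .
\end{equation}
The endpoint $\alpha=1/2$, where $\sum\gamma_t^2=\infty$, is included.

\subsection{The critical learning schedule}

\begin{thm}\label{C}
Assume {\rm(R)}, and let $\gamma_t=\gamma(1+t)^{-\alpha}$ with $0\le\alpha\le1$. If $\alpha>0$, assume also {\rm(G)} with $M=EC$. Fix $\rho>0$. For every sufficiently small $\gamma$ and almost every $w_0$ with $|w_0|\le\rho$, the following hold.
\begin{itemize}
\item[(a)] If $\alpha\ge1/2$, then $w_t\to\pm w_*$ almost surely. For rigid crosstalk this is true for all $\alpha>0$, and at $\alpha=0$ the weights are almost surely bounded.
\item[(b)] If the crosstalk is not rigid and $0<\alpha<1/2$, then almost surely the weights either converge to $\pm w_*$ or explode. Both outcomes have positive probability.
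\item[(c)] If the crosstalk is not rigid and $\alpha=0$, the weights explode almost surely.
\end{itemize}
Statement (c) holds for every $w_0\ne0$. In that case let $T_\gamma$ be the first time at which $\gamma|w_t|^2\ge1/2$. For fixed $w_0\ne0$ there are $k_1,k_2>0$ such that, for all small $\gamma$,
\begin{equation}\label{life}
k_1\,\gamma^{-2}\log(1/\gamma)\ \le\ \log\Ex T_\gamma\ \le\ k_2\,\gamma^{-2}\log(1/\gamma).
\end{equation}
\end{thm}

The mechanism is as follows. The Hebbian term is linear in $y$ and the normalizing term is quadratic. An input almost orthogonal to $w$ therefore moves the weights with almost no normalization. With one symmetric error matrix, this motion is tangent to the ellipsoids $w^\top E^{-1}w=\mathrm{const}$. With two different families of ellipsoids, the weights can follow each in turn and grow without bound. The squared norm then grows in proportion to $\tau_t$. Once it is much larger than $1/\gamma_t$, the normalizing term overshoots. This accounts for the product $\gamma_t\tau_t$ in \eqref{safe}.

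\section{Discussion}

\subsection{Earlier work on the averaged rule}

Botelho and Jamison \cite{BJ} studied a rule with generalized Hebbian synapses before \cite{RCA}. R\u{a}dulescu and Adams \cite{RA} showed that $\pm w_*$ are the only attractors of the averaged \emph{differential} equation with symmetric $E$. They also analysed the bifurcation at a double leading eigenvalue; see also \cite{Rad}. Oja's differential equation is solved explicitly in \cite{YHM,WE}, and formula \eqref{flow} below is the same kind of solution. Tsuzuki and Ohki \cite{TO} treat Oja's flow for nonsymmetric matrices.

For the error-free discrete map, Zufiria \cite{Zuf} showed that the dynamics can differ from those of the differential equation. Yi, Ye, Lv and Tan \cite{Yi} proved convergence of almost all orbits in certain invariant sets, which is the closest predecessor of Theorem~\ref{A}. After a linear change of variables, \eqref{avg} is gradient descent for a symmetric rank-one approximation. Large-step results for related factorization problems appear in \cite{CB,LM,Moon}. Theorem~\ref{A} covers all of $\mathbb R^n$, the whole stability range with its nonhyperbolic endpoint, and indefinite matrices.

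\subsection{Earlier work on the online rule}

For $\cE_t=I$, boundedness and convergence go back to \cite{OK,Kar}, and Chou and Wang \cite{CW} obtained convergence rates. If $\cE_t$ is a constant symmetric positive definite matrix $E$, then $E^{-1/2}w_t$ follows the classical rule with inputs $E^{1/2}x_t$. So the rigid case of Theorem~\ref{C} is essentially known, and is included for contrast. This substitution is not available for fluctuating or asymmetric crosstalk. For such crosstalk we know of no earlier convergence or explosion theorem for \eqref{online}.

Our comparison with a differential equation is the standard method of \cite{KC,Ben}. That method needs bounded iterates and a way to exclude unstable limits. The classical way to exclude them uses noise in an unstable direction \cite{Pem}. Recent center-stable manifold theorems \cite{MB,Qiu} use a generic initial point instead, and we adopt that viewpoint. Those theorems concern convergence to unstable equilibria. Here we must exclude approach to a whole hyperplane, which can carry periodic orbits when $M$ has complex eigenvalues. We do so with the invariant cones of hyperbolic dynamics. The steering argument in Text S3 uses standard ideas from bilinear control.

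\subsection{Limitations}

The inputs in Theorems~\ref{B} and \ref{C} are bounded, and we give no finite-sample error estimate. We do not claim that the constant $1/2$ in \eqref{safe} is optimal. The explosion results use inputs in all directions, so they do not cover nonnegative firing rates. Explosion comes from Oja's approximate normalization, and cannot occur if the weights are rescaled exactly at every step.

\section{Conclusions}

The leading eigenvector of $EC$ is the global outcome of inspecific Hebbian learning, for the averaged rule throughout its stability range and for the online rule under \eqref{safe}. For slower decay of the learning rate, the mean error matrix no longer determines the outcome. Two neurons with the same $E$ and $C$ have the same averaged rule, yet one can stay bounded for ever while the other explodes almost surely. By \eqref{life}, at small rates the mean waiting time for this failure is far beyond the length of a simulation.

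\clearpage
\section*{Text S1 -- Stability of the averaged rule}

We use the following fact several times. If $F$ is a polynomial map of $\mathbb R^n$ and $\det DF\not\equiv0$, then preimages of null sets are null. Indeed, $F$ is a local diffeomorphism outside the null set $\{\det DF=0\}$.

Let the orthogonal matrix $O$ diagonalize $C^{1/2}EC^{1/2}$, and put $u=\sqrt\gamma\,O^\top C^{1/2}w$. With primes denoting iterates, \eqref{avg} becomes
\[
u_i'=(c_i+z)u_i,\qquad z=a-|u|^2,\qquad a=\gamma\mu_1,\qquad c_i=1-\gamma(\mu_1-\mu_i).
\]
The Jacobian determinant has leading part $\pm3|u|^{2n}$, so the fact above applies. We may assume that $w_*$ corresponds to $u_*=(\sqrt a,0,\dots,0)$. We have $c_1=1>c_2\ge\dots\ge c_n$, and \eqref{stab} reads $a\le1$, $c_n>-1$.

The ball $\{z\ge0\}$ need not be invariant. However, an orbit that leaves it returns at the next step.

\begin{lemma}\label{twostep}
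Assume \eqref{stab}. If $z\ge0$ and $z'=-d<0$, then $d\le z(1-z)$ and $z''\ge0$.
\end{lemma}

\begin{proof}
Since $|c_i+z|\le1+z$ and $a\le1$,
\begin{equation}\label{over}
d\le(a-z)(1+z)^2-a\le z(2a-1-z)\le z(1-z).
\end{equation}
In particular $z>0$ and $d+z\le1$. Let $J=\{i:c_i<2d-1\}$ and $P=\sum_{i\in J}u_i^2$. For $i\in J$ we have $z-1<c_i+z<2d-1+z\le1-z$. Thus
\[
(c_i+z)^2\le(1-z)^2=(1+z)^2-4z\qquad(i\in J).
\]
This improves \eqref{over} to $0<d\le z(2a-1-z)-4zP$, so that $4P\le2a-1$.

For $i\notin J$ we have $|c_i-d|\le1-d$. For $i\in J$ we have $(c_i-d)^2\le(1-d)^2+4d$ and $|u_i'|\le|u_i|$. Therefore
\[
|u''|^2\le(a+d)(1-d)^2+4dP\le(a+d)(1-d)^2+d(2a-1)=a-d^2(2-a-d)\le a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{A}]
Assume \eqref{stab}, and put $b=1+c_n\in(0,2)$. Any orbit with $z_t\to0$ converges to $\pm u_*$. Indeed, $u_i\to0$ for $i\ge2$ because $|c_i|<1$. Hence $u_1^2\to a$, and the sign of $u_1$ is eventually constant. We distinguish three types of orbit.

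\emph{Type 1: $z_t\ge0$ for some $t$.} By Lemma~\ref{twostep}, such times recur with gaps of one or two. From one to the next, $u_1$ is multiplied by $1+z$ or by $(1+z)(1-d)$. Both factors are at least $1+z^3$. Also $|u_1|\le\sqrt a$ at these times. If $u_1$ never vanishes, it follows that $z\to0$ along these times. Since $d\le z$, we get $z_t\to0$. The orbits on which $u_1$ vanishes at some time form a null set.

\emph{Type 2: $z_t<0$ for all $t$, and $z_t>-b$ for some $t$.} For $-b<z<0$, all factors $c_i+z$ lie in $(-1,1)$. So $z_t$ eventually increases to a limit in $(-b,0]$. A negative limit would force $u\to0$ and hence $z_t\to a>0$. Thus $z_t\to0$.

\emph{Type 3: $z_t\le-b$ for all $t$.} On the open set $\{z<-3\}$ all factors exceed $2$ in modulus. Hence unbounded orbits explode, and the exploding orbits form an open set. It remains to show that the bounded orbits of this type form a null set. We may assume $u_n\ne0$ initially.

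The factor $c_n+z_t$ is at most $-1$, so boundedness gives $z_t\to-b$. Let $r^2$ be the sum of the $u_i^2$ with $c_i=c_n$, and let $\xi$ be the vector of the other coordinates. Their factors tend to $c_i-b\in(-1,1)$. So $(r,\xi)\to(r_*,0)$, where $r_*^2=a+b$. Near this point,
\[
r'=(r^2+|\xi|^2-a-c_n)\,r,\qquad \xi_i'=(c_i+a-r^2-|\xi|^2)\,\xi_i .
\]
The Jacobian at $(r_*,0)$ is diagonal, with entries $1+2r_*^2$ and $c_i-b$. So on a small closed ball about $(r_*,0)$, two points with $|\Delta\xi|\le|\Delta r|$ have images satisfying the same inequality, and $|\Delta r'|\ge(1+r_*^2)|\Delta r|$. For each $\xi$, therefore, at most one $r$ gives an orbit that stays in the ball for ever. By Fubini's theorem the corresponding set of $u$ is null, and so are its preimages. This proves (a).

The ellipsoid in (b) is $\{z>-b\}$, and orbits starting there have Type 1 or 2. A point on the $n$th axis with $z<-b$ explodes, and so does a neighbourhood of it. This proves (b).

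Suppose $u_1>0$ and $z>-\min(1,b)$ initially. Then $z_t$ increases until it first becomes nonnegative, and afterwards $z_t\ge-1/4$ by Lemma~\ref{twostep}. So $u_1$ stays positive and the orbit converges to $u_*$. Thus $u_*$ attracts a neighbourhood.

Finally, suppose \eqref{stab} fails. If $a>1$, then $u_*$ has multiplier $1-2a<-1$ on the first axis, and on that axis it attracts only its countably many preimages. If $c_n<-1$, an orbit converging to $u_*$ must have $u_n=0$ at some time, so the basin is null. If $c_n=-1$, the circle $|u|^2=a$ in the $(u_1,u_n)$-plane consists of $\pm u_*$ and points of period two. In none of these cases does $u_*$ attract a neighbourhood.
\end{proof}

\section*{Text S2 -- Convergence of the online rule}

Write $R_t=|w_t|^2$, and $e_t=w_t/|w_t|$ when $w_t\neq0$. Let $\lambda\in(0,1]$ be the least eigenvalue of $C$.

\begin{lemma}\label{cases}
Condition \eqref{KC} holds in cases (i) and (ii) of Section 3.1.
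\end{lemma}

\begin{proof}
In case (i), $\Sigma_s=\sum_{k<s}(Z_k-Z)$ is $o(s)$, and
\[
\sum_{s=i}^{j-1}\frac{Z_s-Z}{1+s}=\frac{\Sigma_j}{j}-\frac{\Sigma_i}{i+1}+\sum_{s=i+1}^{j-1}\frac{\Sigma_s}{s(s+1)} .
\]
This tends to zero as $i\to\infty$, uniformly for $\tau_j-\tau_i\le1$. In case (ii), $\sum\gamma_s^2\le\gamma_i$ over a window starting at $i$. Apply the maximal Hoeffding inequality to each matrix entry. The probability that some partial sum in this window exceeds $\varepsilon$ in norm is at most $K\exp(-\varepsilon^2/(K\gamma_i))$, with $K=K(n)$. This is summable in $i$, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection*{Boundedness}

\begin{lemma}\label{one}
If $\gamma_ty_t^2\le1$, then $R_{t+1}\le(1-\gamma_ty_t^2)R_t+\gamma_t$.
\end{lemma}

\begin{proof}
This is clear if $y_t=0$. Otherwise $w_{t+1}=(1-\theta)w_t+\theta\,\cE_tx_t/y_t$ with $\theta=\gamma_ty_t^2$, and the squared norm is convex.
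\end{proof}

\begin{lemma}\label{bdd}
Put $\ell=\lambda/64$ and $R^*=2/\lambda+2$. Suppose that $\tau_s\to\infty$ and that, for some $t$,
\[
\gamma_t\le\ell,\qquad\delta_t\le\lambda\ell/4,\qquad\gamma_t(R_t+R^*)\le1/2 .
\]
Then $R_s\le R_t+R^*$ for all $s\ge t$.
\end{lemma}

\begin{proof}
Put $A=2/\lambda$ and $m=\max(R_t,A+1)$. Cut the times from $t$ onwards into blocks $[i,j)$ of length $L=\tau_j-\tau_i\in[\ell,2\ell]$. Suppose $R_i\le m$. Applying Lemma~\ref{one} step by step gives $R_s\le m+1\le R_t+R^*$ and $\gamma_sy_s^2\le1/2$ throughout the block. It suffices to prove $R_j\le m$.

If $R_s<A$ somewhere in the block, then $R_j\le A+L\le m$. So assume $R_s\ge A$ throughout. The vector $w_{s+1}$ is within $\gamma_s|w_s|$ of $(1-\gamma_sy_s^2)w_s$, which has length at least $|w_s|/2$. Hence $|e_{s+1}-e_s|\le4\gamma_s$ and $|e_s-e_i|\le8\ell$. It follows that
\[
\sum_{s=i}^{j-1}\gamma_s(e_s^\top x_s)^2\ge\sum_{s=i}^{j-1}\gamma_s(e_i^\top x_s)^2-16\ell L\ge\lambda L-\frac{\lambda\ell}4-\frac{\lambda L}4\ge\frac{\lambda L}2 .
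\]
Lemma~\ref{one} gives $R_{s+1}\le R_s\exp\big(-\gamma_sA(e_s^\top x_s)^2+\gamma_s/A\big)$. Thus $R_j\le R_i\exp(-L+L/A)\le R_i$.
\end{proof}

\subsection*{Comparison with the flow}

For the rest of Text S2, assume the hypotheses of Theorem~\ref{B}. Write $|v|_C^2=v^\top Cv$. Differentiation shows that the forward flow of $\dot w=Mw-|w|_C^2\,w$ is
\begin{equation}\label{flow}
\Phi_T(w)=\frac{e^{TM}w}{N_T(w)},\qquad N_T(w)^2=1+2\int_0^T|e^{sM}w|_C^2\,ds .
\end{equation}
Along the flow, $\frac{d}{ds}|w|^2\le2(\|M\|-\lambda|w|^2)|w|^2$. So $\Phi_T$ is bounded on bounded sets, uniformly in $T\ge0$.

Let $p$ be the linear functional with $p(Mv)=\mu p(v)$ and $p(w_*)=1$, and let $H=\ker p$. By (G) there is $\nu\in(0,\mu)$ such that
\begin{equation}\label{split}
e^{sM}v=e^{\mu s}p(v)w_*+O(e^{\nu s}|v|),\qquad s\ge0 .
\end{equation}

\begin{lemma}\label{approx}
Fix $T>0$. As $i\to\infty$, the difference $F_{j-1}\circ\dots\circ F_i-\Phi_{\tau_j-\tau_i}$ tends to zero in $C^1$ on bounded sets, uniformly over $j\ge i$ with $\tau_j-\tau_i\le T$.
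\end{lemma}

\begin{proof}
Let $\zeta_s$ consist of $w_s$ and its derivative with respect to $w_i$. Then $\zeta_{s+1}=\zeta_s+\gamma_sh(\zeta_s;Z_s)$, where $h$ is polynomial in its first argument and linear in its second. The pair $\bar\zeta=(\Phi,D\Phi)$ solves $\dot{\bar\zeta}=h(\bar\zeta;Z)$. It is bounded and Lipschitz in time on $[0,T]$, uniformly for bounded $w_i$. With $\bar\zeta_s=\bar\zeta(\tau_s-\tau_i)$,
\[
\zeta_j-\bar\zeta_j=\sum_{s=i}^{j-1}\gamma_s\big[h(\zeta_s;Z_s)-h(\bar\zeta_s;Z_s)\big]+\sum_{s=i}^{j-1}\gamma_sh(\bar\zeta_s;Z_s-Z)+O(\gamma_i).
\]
The linear maps $h(\bar\zeta_s;\cdot)$ have bounded total variation in $s$. So the second sum is $O(\delta_i)$, by summation by parts. Up to the first time the error exceeds $1$, Gronwall's inequality bounds it by $O(\delta_i+\gamma_i)$. For large $i$ that time is therefore never reached.
\end{proof}

\begin{lemma}\label{alt}
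A bounded solution of \eqref{online} satisfies $w_t\to\pm w_*$ or $p(w_t)\to0$.
\end{lemma}

\begin{proof}
Suppose $|w_t|\le\rho$ and $p(w_t)\not\to0$. The rule is odd, so we may assume that $w_t$ lies infinitely often in $B=\{|w|\le\rho,\ p(w)\ge\varepsilon\}$, with $0<\varepsilon<1/2$. By \eqref{split}, $e^{-2\mu T}N_T(w)^2\to p(w)^2$ and $\Phi_T\to w_*$, uniformly on $B$.

Take any $\eta>0$ so small that $|w-w_*|<2\eta$ implies $p(w)\ge\varepsilon$. Choose $T\ge1$ with $|\Phi_s-w_*|<\eta$ on $B$ for all $s\ge T$. If $i$ is large and $w_i\in B$, Lemma~\ref{approx} gives $|w_j-w_*|<2\eta$ whenever $T\le\tau_j-\tau_i\le3T$. The first such $j$ has $w_j\in B$ and $\tau_j-\tau_i\le2T$. Repeat the argument from $j$. The resulting intervals overlap, so $|w_t-w_*|<2\eta$ for all large $t$.
\end{proof}

\begin{lemma}\label{null}
The set of $w_0$ for which $w_t$ is bounded and $p(w_t)\to0$ is null.
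\end{lemma}

\begin{proof}
It suffices to treat solutions bounded by a fixed $\rho$. Differentiating \eqref{flow} and using the Cauchy--Schwarz inequality gives
\[
D\Phi_T(w)v=\frac{e^{TM}v-\Phi_T(w)\,DN_T(w)v}{N_T(w)},\qquad|DN_T(w)v|^2\le2\int_0^T|e^{sM}v|_C^2\,ds .
\]
Let $w\in H$ with $|w|\le\rho+1$, and put $\Lambda=e^{\mu T}/N_T(w)$. Then $\Phi_T(w)\in H$. By \eqref{split} there is $K\ge|w_*|$, independent of $T$ and $w$, such that
\begin{gather*}
p(D\Phi_T(w)v)=\Lambda p(v),\qquad\Lambda\ge e^{(\mu-\nu)T}/K,\\
|D\Phi_T(w)v|\le K\Lambda\big(|p(v)|+e^{-(\mu-\nu)T}|v|\big).
\end{gather*}
Fix $T\ge1$ with $e^{(\mu-\nu)T}\ge3K$, and let $\mathcal K=\{v:|v|\le3K|p(v)|\}$. Then $D\Phi_T(w)$ maps $\mathcal K$ into the narrower cone $\{|v|\le2K|p(v)|\}$, and multiplies $|p|$ by at least $3$. Hence there is $\eta>0$ such that every matrix $J$ within $\eta$ of one of these derivatives satisfies
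\begin{equation}\label{cone}
Jv\in\mathcal K,\qquad|p(Jv)|\ge2|p(v)|\qquad(v\in\mathcal K).
\end{equation}

Let $t_k$ be the first time with $\tau_{t_k}\ge kT$, and let $G_k=F_{t_{k+1}-1}\circ\dots\circ F_{t_k}$. By Lemma~\ref{approx}, $G_k\to\Phi_T$ in $C^1$ on bounded sets. Put $B=\{|w|\le\rho,\ |p(w)|\le\varepsilon\}$. If $w,\tilde w\in B$ and $w-\tilde w\in\mathcal K$, then $|w-\tilde w|\le6K\varepsilon$. The segment joining them is then within $O(\varepsilon)$ of the point $w-p(w)w_*\in H$. So for small $\varepsilon$ and all $k\ge k_0$, the average of $DG_k$ over this segment satisfies \eqref{cone}.

For $k\ge k_0$, let $A_k$ be the closed set of states at time $t_k$ whose orbits lie in $B$ at all times $t_j$, $j\ge k$. Suppose two points of $A_k$ differ by a multiple of $w_*\in\mathcal K$. By induction, the difference of their orbits lies in $\mathcal K$ at every $t_j$, and its $|p|$-value at least doubles each time. That value is at most $2\varepsilon$, so the two points coincide. Thus $A_k$ meets each line parallel to $w_*$ at most once, and it is null by Fubini's theorem.

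Every solution under consideration has $w_{t_k}\in A_k$ for some $k\geq k_0$. Finally, with $y=x_t^\top w$,
\[
\det DF_t(w)=(1-\gamma_ty^2)^{n-1}\,(1-3\gamma_ty^2+\gamma_tx_t^\top\cE_tx_t)\not\equiv0 .
\]
So the preimage of each $A_k$ at time $0$ is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
If $\liminf\gamma_tR_t<1/2$, Lemma~\ref{bdd} applies at some time, and the solution is bounded. Lemmas~\ref{alt} and \ref{null} then give $w_t\to\pm w_*$, except for a null set of $w_0$. The converse holds because $\gamma_t\to0$. Under \eqref{safe}, Lemma~\ref{one} gives $R_t\le R_0+\tau_t$ by induction, so $\sup\gamma_tR_t<1/2$.
\end{proof}

\section*{Text S3 -- Explosion and lifetime}

Assume (R), and let $\gamma_t=\gamma(1+t)^{-\alpha}$ with $0\le\alpha\le1$ and $\gamma\le1/4$. Put $S_t=\gamma_tR_t$. Let the input density be bounded below on the ball of radius $r\le1$. Let $D$ bound the density of $e^\top x_t$ for all unit vectors $e$. Conditional probabilities are taken given the stream before the current step.

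\begin{lemma}\label{rigid}
For rigid crosstalk, $|w_0|\le\rho$ and small enough $\gamma$, the weights are almost surely bounded.
\end{lemma}

\begin{proof}
Write $\cE_t=\sigma_tE$, where $|\sigma_t|\le1/\|E\|$. Let $V_t=w_t^\top E^{-1}w_t\ge R_t$. If $\theta=\gamma_ty_t^2\le1$, then
\[
V_{t+1}=(1-\theta)^2V_t+2\theta(1-\theta)\sigma_t+\theta\gamma_t\sigma_t^2x_t^\top Ex_t\le(1-\theta)V_t+3\theta/\|E\| .
\]
By induction $V_t\le m=\max(\rho^2\|E^{-1}\|,3/\|E\|)$, provided $\gamma m\le1$.
\end{proof}

\subsection*{Steering the weights outwards}

From now on, until the proof of Theorem~\ref{C}, the crosstalk is not rigid. Let $\mathcal S$ be the support of the law of $\cE_t$. Let $G$ be the group generated by the matrices $\exp(A\Omega)$, with $A\in\mathcal S$ and $\Omega$ skew-symmetric.

\begin{lemma}\label{group}
The orbit $Gw$ is unbounded for every $w\ne0$.
\end{lemma}

\begin{proof}
We may replace $G$ by its closure in $GL_n(\mathbb R)$. By the Lie product formula, this contains $\exp(A\Omega)$ for every $A$ in the linear span of $\mathcal S$, including $A=E$. Put $P=((E+E^\top)/2)^{1/2}$. We have $P^{-1}(A\Omega)P=(P^{-1}AP^{-1})(P\Omega P)$, and $P\Omega P$ ranges over all skew-symmetric matrices. After this change of coordinates we may assume $E=I+W$, with $W$ skew-symmetric.

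Suppose $W=0$. Then the group contains all rotations, and some $A\in\mathcal S$ is not scalar. Choose orthonormal $x,v$ with $v^\top Ax>0$, and put $\Omega=xv^\top-vx^\top$. The derivative of $|e^{sA\Omega}v|^2$ at $s=0$ is $2v^\top Ax>0$. So some element of the group lengthens $v$. Alternating it with rotations onto the direction of $v$ makes any nonzero vector arbitrarily long.

Suppose $W\ne0$. The choice $\Omega=-sW$ gives the element $e^{-sW}e^{sW^\top W}$. Its first factor is orthogonal, so the orbit of $w$ is unbounded if $Ww\ne0$. If $Ww=0$, choose $x\perp w$ with $Wx\ne0$, and a skew-symmetric $\Omega$ with $\Omega w=x$. The derivative of $We^{sE\Omega}w$ at $s=0$ is $EWx\ne0$. So the group moves $w$ out of $\ker W$, and the previous case applies.
\end{proof}

\begin{lemma}\label{steer}
For each $r_0\in(0,1]$ there is $c\in(0,1]$, independent of $\gamma$ and $\alpha$, with the following property. If $|w_0|\ge r_0$, one can specify at each step a set of ``good'' values of $(x_t,\cE_t)$, depending on the past, such that if all steps before $t$ were good, then $R_t\ge c\tau_t$ and step $t$ is good with conditional probability at least $c/R_t$.
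\end{lemma}

\begin{proof}
By Lemma~\ref{group} and compactness of the sphere, there are finitely many elements of $G$ such that every unit vector is sent to length greater than $3$ by one of them. Each is the time-$\Theta$ map of a linear system
\begin{equation}\label{control}
dv/d\sigma=A(\sigma)\Omega(\sigma)v,
\end{equation}
with piecewise constant $A(\sigma)\in\mathcal S$ and skew-symmetric $\Omega(\sigma)$. Taking the common time $\Theta$ large, we may assume $\|\Omega(\sigma)\|\le r/2$. Set $\Omega=0$ after time $\Theta$.

We proceed in stages. Suppose a stage starts at time $i$ with $R_i\ge r_0^2$. Choose the system that lengthens $e_i$. For a small constant $\eta>0$, put
\[
v_t=w_t/|w_i|,\qquad h_t=\eta\gamma_t/R_i,\qquad\sigma_t=\eta(\tau_t-\tau_i)/R_i .
\]
The stage ends at the first $j$ with $\sigma_j\ge\Theta$. Let $x_t^\perp$ be the component of $x_t$ orthogonal to $e_t$. Call step $t$ good if
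\[
\|\cE_t-A(\sigma_t)\|\le\eta,\qquad|x_t^\perp-\Omega(\sigma_t)e_t|\le\eta,\qquad\beta_t:=R_i\,e_t^\top x_t/\eta\in[1,1+\eta].
\]
Note that $\Omega(\sigma_t)e_t\perp e_t$. For small $\eta$, the admissible inputs form a cylinder inside the ball of radius $r$, with volume proportional to $\eta^{n+1}/R_i$. Only finitely many matrices $A\in\mathcal S$ occur. So a good step has conditional probability at least $c'/R_i$, with $c'=c'(\eta)>0$.

On a good step, \eqref{online} becomes
\[
v_{t+1}=v_t+h_t\big[\beta_t|v_t|\,\cE_tx_t-\eta\beta_t^2|v_t|^2v_t\big]=v_t+h_t\big[A(\sigma_t)\Omega(\sigma_t)v_t+O(\eta)\big]
\]
for bounded $v_t$. This is a perturbed Euler scheme for \eqref{control}, with steps $h_t\le\eta/r_0^2$ and a bounded number of switches. By Gronwall's inequality it stays within $O(\eta)$ of the exact solution, uniformly in $i$, $w_i$, $\gamma$ and $\alpha$. The exact solutions stay in a fixed annulus about the origin. Fixing $\eta$ small, we obtain a constant $K$ such that, as long as the steps are good,
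\[
R_i/K\le R_t\le KR_i\quad(i\le t\le j),\qquad R_j\ge4R_i,\qquad\tau_j-\tau_i\le\Theta R_i/\eta+1\le KR_i .
\]
Start the next stage at $j$. The initial values of $R$ in successive stages grow at least fourfold. So during the stage that starts at $i$ we have $\tau_t\le\frac43KR_i\le\frac43K^2R_t$. Also $c'/R_i\ge c'/(KR_t)$.
\end{proof}

\begin{lemma}\label{escape}
There is a constant $S^*$ such that, whenever $S_t\ge S^*$, the conditional probability of explosion is at least $1/2$.
\end{lemma}

\begin{proof}
Let $S_t\ge16$. Except with probability $2DS_t^{-1/4}$, we have $(e_t^\top x_t)^2\ge S_t^{-1/2}$. In that case $\gamma_ty_t^2\ge4$, so $|w_{t+1}|\ge(3-\gamma_t)|w_t|\ge2|w_t|$. Since $\gamma_{t+1}\ge\gamma_t/2$, this gives $S_{t+1}\ge2S_t$. The probability that this doubling ever fails is at most $2D\sum_{k\ge0}(2^kS^*)^{-1/4}$. This is below $1/2$ for a large enough $S^*\ge16$.
\end{proof}

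\begin{lemma}\label{origin}
There are $r_0\in(0,1]$ and $K>0$ such that the following holds for $\alpha=0$ and small $\gamma$. Nonzero weights almost surely stay nonzero. From $0<|w_0|<r_0$, the expected time to reach $|w_t|\ge r_0$ is at most $K\gamma^{-1}(1+\log(r_0/|w_0|))$.
\end{lemma}

\begin{proof}
If $w_t\ne0=w_{t+1}$, then $y_t\ne0$. Multiplying \eqref{online} by $x_t^\top$ then gives $1-\gamma y_t^2+\gamma x_t^\top\cE_tx_t=0$. This is a nontrivial polynomial equation for $x_t$, so it has probability zero.

Let $\kappa=\min_{w\ne0}w^\top CECw/|w|_C^2$, which lies in $(0,1]$ by (R). Put $r_0^2=\kappa/4$ and $U_t=\log|w_t|_C^2$. For $0<|w_t|<r_0$ we have $|w_{t+1}-w_t|\le2\gamma|w_t|$. By Taylor's formula, the conditional mean of $U_{t+1}-U_t$ is
\[
2\gamma\Big(\frac{w_t^\top CECw_t}{|w_t|_C^2}-|w_t|_C^2\Big)+O(\gamma^2)\ge\kappa\gamma ,
\]
where the error term is uniform in $w_t$. Up to and including the hitting time, $U_t\le\log(9r_0^2)$. Also $U_0\ge\log(\lambda R_0)$. Optional stopping gives the bound.
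\end{proof}

\subsection*{Proof of Theorem~\ref{C}}

Let $\alpha>0$. By Lemma~\ref{cases}, Theorem~\ref{B} and Fubini's theorem, for almost every $w_0$ it is almost surely true that
\begin{equation}\label{crit}
\liminf S_t<1/2\quad\Longrightarrow\quad w_t\to\pm w_* .
\end{equation}

\emph{Part (a).} Combine \eqref{crit} with \eqref{safe2} and Lemma~\ref{one}, or with Lemma~\ref{rigid} in the rigid case.

\emph{Part (b).} Since $\alpha<1/2$, we have $\gamma_t\tau_t\to\infty$. For $w_0\neq0$, Lemma~\ref{steer} shows that $S_t\ge S^*$ at some time with positive probability. By Lemma~\ref{escape}, explosion has positive probability.

Next, choose a deterministic $t$ so large that $\gamma_t\le\ell$, $\gamma_t(R_0+1+R^*)\le1/2$ and $\Pb(\delta_t\le\lambda\ell/4)>0$. The event $R_t\le R_0+1$ has positive probability, since it occurs when the first $t$ inputs are small enough. It is independent of $\delta_t$. By Lemma~\ref{bdd} and \eqref{crit}, convergence has positive probability.

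To exclude other behaviour, fix an integer $m\ge1$ and put $q=r^2/(4m)$. Suppose $1/4\le S_t\le m$. With conditional probability bounded below, $(e_t^\top x_t)^2\in[q,2q]$, and then $\gamma_ty_t^2\in[q/4,1/2]$. For large $t$, Lemma~\ref{one} gives in this case
\[
S_{t+1}\le(1-q/4)S_t+\gamma_t^2\le S_t-q/32 .
\]
So at every late visit to $[0,m]$, the conditional probability that $S$ is below $1/4$ within $\lceil32m/q\rceil$ steps is bounded below. Apply L\'evy's zero--one law to the events $\{S_t<1/4\text{ for some }t\ge k\}$. It shows that $\liminf S_t\le1/4$ almost surely on $\{\liminf S_t<m\}$. Thus, almost surely, either \eqref{crit} applies or $S_t\to\infty$. In the second case the weights explode.

\emph{Part (c).} Now $w_t$ is a time-homogeneous Markov chain. Take $r_0$ from Lemma~\ref{origin} and $c$ from Lemma~\ref{steer}. From any state with $|w|\ge r_0$, good steps lead to $S\ge S^*$ within $N=\lceil S^*/(c\gamma^2)\rceil$ steps. Until then, each has conditional probability at least $c\gamma/S^*$. So this level is reached within $N$ steps with probability at least
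\[
\pi_\gamma=(c\gamma/S^*)^N .
\]
By Lemma~\ref{origin}, almost surely $|w_t|\ge r_0$ infinitely often. At each such time the conditional probability of explosion is at least $\pi_\gamma/2$. By L\'evy's zero--one law, explosion is almost sure.

\emph{Upper bound in \eqref{life}.} Divide time into rounds. Each round waits until $|w_t|\ge r_0$ and then runs for $N$ more steps. A round reaches $T_\gamma$ with conditional probability at least $\pi_\gamma$. Before $T_\gamma$ we have $|w_{t+1}|\ge(\frac12-\gamma)|w_t|\ge|w_t|/4$, so an unsuccessful round ends with $|w_t|\ge4^{-N}r_0$. By Lemma~\ref{origin}, each round has conditional expected length $O(N/\gamma)$. Hence $\Ex T_\gamma=O(N/(\gamma\pi_\gamma))$, which gives the upper bound.

\emph{Lower bound in \eqref{life}.} Let $\gamma$ be small, with $R_0<1/(4\gamma)$. Put $b=\log(1/\gamma)/(2\gamma)$ and $\mathcal I=[1/(4\gamma),1/(2\gamma))$. For $R_t\in\mathcal I$, Lemma~\ref{one} gives
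\[
R_{t+1}-R_t\le\gamma-\gamma R_t^2(e_t^\top x_t)^2 .
\]
The conditional mean of $e^{b(R_{t+1}-R_t)}$ is therefore at most
\[
e^{b\gamma}D\int_{\mathbb R}e^{-b\gamma R_t^2s^2}\,ds\le4D\sqrt{\frac{2\pi\gamma}{\log(1/\gamma)}}\le1 .
\]
Thus $e^{bR_t}$ is a supermartingale while $R_t\in\mathcal I$.

Before $T_\gamma$, the value of $R$ rises by at most $\gamma$ per step. So if $T_\gamma\le t$, there is $s<t$ with $R_s\in[1/(4\gamma),1/(4\gamma)+\gamma]$ such that the next exit from $\mathcal I$ is upwards. For each $s$, optional stopping bounds the probability of this by
\[
q_\gamma=\exp\big(-b\,(1/(4\gamma)-\gamma)\big).
\]
Hence $\Pb(T_\gamma\le t)\le tq_\gamma$, and $\Ex T_\gamma\ge1/(4q_\gamma)$. Since $\log(1/q_\gamma)\sim\frac18\gamma^{-2}\log(1/\gamma)$, the lower bound follows. \qed

\end{document}
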